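# Sharp growth exponents for an age-structured control problem modelling mosquito plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much harvest must be lost by deviating from an optimal control in the mosquito plasticity model of Li, Ferreira and Ainseba. We assume a bounded initial density and piecewise smooth vital rates with positive mortality. We also assume that, at every fertile age, one of the first $m$ derivatives of the ratio of mortality to fertility is nonzero. Firstly, we prove that the switching function has modulus at most $\varepsilon$ only on a set of measure $O(\varepsilon^{\min\{1/3,\,1/(2m)\}})$. Then, we bound the loss from below by a constant times a weighted $L^1$ distance to the optimal control, raised to the power $\max\{4,2m+1\}$. Finally, when fertility is large enough at a suitable age, we construct bounded measurable control constraints for which these exponents cannot be improved. For $m\ge2$, this construction needs the inheritance kernel to have a range of less than twelve hours.

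## 1 Introduction

Insecticide-treated nets act on malaria vectors only during the hours when people sleep under them. A mosquito population can therefore escape by shifting its biting time, both during life and between generations. Li, Ferreira and Ainseba [12] described this plasticity by the system

$$
\begin{cases}
Dp-\delta\Delta p+\mu(a)p=u(a,t,x)\,p, & (a,t,x)\in Q,\\
p(0,t,x)=\displaystyle\int_0^{a_\dagger}\beta(a)\,\mathcal K[p(a,t,\cdot)](x)\,da,\\
p(a,0,x)=p_0(a,x),
\end{cases}\tag{1.1}
$$

with periodic boundary conditions in $x$. Here $Q=(0,a_\dagger)\times(0,T)\times(0,24)$, $D=\partial_t+\partial_a$ and $\delta>0$. The function $p$ is the density of mosquitoes of age $a$ which, at time $t$, bite at the hour $x$. Inheritance of the biting time is described, for a given $\eta>0$, by

$$
\mathcal Kf(x)=\int_{(x-\eta,x+\eta)\cap(0,24)}(x-s)^2e^{-(x-s)^2}f(s)\,ds .
$$

We write $k=\mathcal K1$, $k_0=\min_{[0,24]}k>0$ and $k_1=\max_{[0,24]}k$.

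Given bounds $\varsigma_1\le\varsigma_2\le0$ in $L^\infty(Q)$, maximizing the harvest is the problem

$$
(OH)\qquad \text{minimize }\ \Psi(u)=\int_Qu\,p^u\quad\text{over }\ U=\{u:\varsigma_1\le u\le\varsigma_2\text{ a.e.}\},
$$

where $p^u$ solves (1.1). Well-posedness, the comparison principle and the existence of an optimal pair $(u^*,p^*)$ are proved in [12]. The optimality condition found there uses the periodic solution $q$ of

$$
\begin{cases}
Dq+\delta\Delta q-\mu q+\beta(a)\,\mathcal K[q(0,t,\cdot)]=-u^*(1+q),\\
q(a_\dagger,t,x)=q(a,T,x)=0 .
\end{cases}\tag{1.2}
$$

On $\{p^*>0\}$, one has $u^*=\varsigma_1$ where $1+q>0$ and $u^*=\varsigma_2$ where $1+q<0$. How firmly this rule determines $u^*$ depends on the size of

$$
E_\varepsilon=\{(a,t,x)\in Q:\ |1+q(a,t,x)|\le\varepsilon\}.
$$

Let us review the earlier work. Optimal harvesting with age structure was studied by Gurtin and Murphy [10] and by Brokate [3]. For linear models without diffusion, the optimal control is unique and bang-bang when $\mu>0$ and $\beta/\mu$ is not a positive constant on a set of positive measure; see Aniţa, Iannelli, Kim and Park [2] and the book [1]. This is the closest result to ours. It shows that $|E_0|=0$, but gives no rate. Uniqueness conditions for a diffusive size-structured model are given in [17], and first-order conditions for general age–space models in [18]. For bang-bang properties in parabolic bilinear problems, one can refer to [13].

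Quantitative theories of bang-bang control usually assume an estimate of the form $|E_\varepsilon|\le C\varepsilon^\kappa$; see [8, 15]. In particular, Casas, Wachsmuth and Wachsmuth [6] derive quadratic growth in $L^1$ for bilinear problems from this assumption with $\kappa=1$ and a second-order condition. Here we prove such an estimate from the vital rates alone and find its best exponent. As far as we know, no rate of this kind was available for (OH).

We make the following hypotheses, where $m\ge1$ is an integer.

**(J1)** $\mu\in L^\infty_{loc}([0,a_\dagger))$, $\mu\ge0$ and $\int_0^{a_\dagger}\mu=+\infty$.

**(J2)** $\beta\in L^\infty(0,a_\dagger)$ and $\beta\ge0$.

**(J3)** $p_0$ is bounded and nonnegative.

**(J4)** There are ages $0=\alpha_0<\dots<\alpha_n=a_\dagger$ such that $\mu$ and $\beta$ extend smoothly from each $(\alpha_{i-1},\alpha_i)$ to $[\alpha_{i-1},\alpha_i]\setminus\{a_\dagger\}$, with $\mu>0$ there. At each point of this set where $\beta>0$, one of the first $m$ derivatives of $\rho=\mu/\beta$ is nonzero.

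Hypothesis (J4) is a finite-order version of the condition in [1, 2]. An infertile larval stage followed by an adult stage with $\rho'>0$ gives $m=1$. A nondegenerate minimum of $\rho$ requires $m=2$.

Our main results are as follows. We put $\|v\|_*=\int_Q|v|\,p^*$.

**Theorem 1.1.** *Assume (J1), (J2) and (J4), and let $\kappa=\min\{1/3,\,1/(2m)\}$. For every bounded $u^*\le0$, the solution of (1.2) satisfies*

$$|E_\varepsilon|\le C\varepsilon^\kappa\qquad\text{for all }\varepsilon>0 .$$

*The constant depends only on $\mu,\beta,m,\delta,\eta,T$ and an upper bound for $\|u^*\|_\infty$.*

**Theorem 1.2.** *Assume (J1)–(J4), and let $(u^*,p^*)$ be an optimal pair for (OH). There is $c>0$ such that*

$$
\Psi(u)-\Psi(u^*)\ge c\,\|u-u^*\|_*^{\max\{4,\,2m+1\}}\qquad\text{for all }u\in U. \tag{1.3}
$$

*In particular, the optimal control is unique and bang-bang on $\{p^*>0\}$.*

**Theorem 1.3.** *Assume (J1)–(J4) and $\operatorname{ess\,inf}p_0>0$. Suppose that $\mu(a_0)<k_0\beta(a_0)$ at an age $a_0\notin\{\alpha_0,\dots,\alpha_n\}$.*

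*(i) There are bounds $\varsigma_2=\varsigma_1+1\le0$ in $L^\infty(Q)$ and an optimal control with $|E_\varepsilon|\ge c\varepsilon^{1/3}$ for all small $\varepsilon$. For these bounds, (1.3) fails with every exponent smaller than $4$.*

*(ii) Suppose also that $m\ge2$, $\eta<12$ and $\rho'(a_0)=\dots=\rho^{(m-1)}(a_0)=0<\rho^{(m)}(a_0)$. Then there are such bounds and an optimal control with*

$$|E_{\varepsilon_n}|\ge\varepsilon_n^{1/(2m)}/|\log\varepsilon_n|$$

*along a sequence $\varepsilon_n\to0$. For these bounds, (1.3) fails with every exponent smaller than $2m+1$.*

**Remark 1.1.** For each $m$, the hypotheses on the rates can be met. Take $\mu=1/(a_\dagger-a)$, take $\beta=\mu/(k_0/2+(a-a_0)^m)$ near $a_0$, and take $\beta=0$ elsewhere. The logarithm in (ii) may be replaced by any prescribed function tending to infinity.

Sharpness refers to the class of bounds admitted in [12], namely bounded measurable functions of $(a,t,x)$. We do not claim it for smooth or constant bounds, nor for $m\ge2$ when $\eta\ge12$.

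The main difficulty is that $q$ is merely measurable from one cohort to the next. Thus the sublevel set estimates for mixed derivatives [5, 7] do not apply. A lower bound on the heat operator alone does not give uniform sublevel estimates either; see [9] and, for the Laplacian, [5, 14]. We use instead the fact that all cohorts alive at a given time share the same birth term in (1.2).

This paper is organized as follows. Section 2 contains an identity for the cost, a regularity lemma and a counting lemma. Theorems 1.1 and 1.2 are proved in Section 3, and Theorem 1.3 in Section 4. Classical facts are collected in the Appendix.

## 2 Preliminaries

In this section, we fix a bounded $u^*\le0$ and prepare the study of $q$.

Along each characteristic, $-q$ solves a backward heat equation with potential $\mu-u^*\ge0$ and source $\beta B-u^*$, where

$$B(t,x)=-\mathcal K[q(0,t,\cdot)](x).$$

Picard iteration, the maximum principle and Gronwall's lemma give

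$$0\le-q\le C\min\{a_\dagger-a,\ T-t\}.\tag{2.1}$$

In the same way, (J3) gives $0\le p^u\le C$ for all $u\le0$.

**Lemma 2.1.** *For every bounded $u\le0$,*

$$\Psi(u)-\Psi(u^*)=\int_Q(u-u^*)(1+q)\,p^u.\tag{2.2}$$

**Proof.** The difference $w=p^u-p^{u^*}$ has zero initial value, obeys the birth law, and satisfies

$$Dw-\delta\Delta w+(\mu-u^*)w=(u-u^*)p^u.$$

Multiply by $q$ and integrate by parts, as in [12, Section 4]. The birth terms cancel because $\mathcal K$ is symmetric, and one gets $\int_Qu^*w=\int_Q(u-u^*)p^uq$. Adding $\int_Q(u-u^*)p^u$ gives (2.2). $\square$

We now write (1.2) cohort by cohort. Let $H=\partial_t+\delta\partial_x^2$, and call $V$ *caloric* if $HV=0$. Put

$$\mathcal Gf(t)=-\int_t^\infty e^{(s-t)\delta\Delta}f(s)\,ds,\qquad\text{so that }H\mathcal Gf=f.$$

For $z=(t,x)\in\mathbb R^2$ let $|z|=\max\{|t|^{1/2},|x|\}$. When a centre $z_0=(t_0,x_0)$ is given, let $\Pi_R=\{|z-z_0|\le R\}$. The monomial $t^ix^j$ has degree $2i+j$.

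By (2.1), there is $a_1<a_\dagger$ such that $1+q\ge1/2$ for $a\ge a_1$. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[0,a_1]$ and zero near $a_\dagger$. For the cohort $t-a=\sigma$, set

$$Y_\sigma(t,x)=1+\zeta(t-\sigma)\,q(t-\sigma,t,x).$$

Extend $Y_\sigma$ periodically in $x$, by $1$ to later times, and as a caloric function to earlier times. For almost every $\sigma$, (1.2) gives

$$Y_\sigma=1+\mathcal G(g_\sigma+f_\sigma),\qquad |f_\sigma|\le C|Y_\sigma|\le C.\tag{2.3}$$

Here $f_\sigma$ vanishes unless $0<t<T$, and

$$g_\sigma(t,x)=\beta(t-\sigma)B(t,x)-\mu(t-\sigma)\qquad\text{if }0<t<T,\ \ 0<t-\sigma<a_1,$$

with $g_\sigma=0$ otherwise. Indeed, $f_\sigma=(\mu-u^*)Y_\sigma$ at ages below $a_1$. At higher ages, $HY_\sigma$ is bounded and $Y_\sigma\ge1/2$. We often omit the index $\sigma$.

By Lemma A(i), $Y$ is Lipschitz for the distance $|z-z'|$, uniformly in $\sigma$. In particular $q(0,t,\cdot)$ is uniformly Lipschitz. Differentiating the integral that defines $B$ twice, we obtain

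$$|g|+|g_x|+|g_{xx}|\le C\qquad\text{for }x\notin\Sigma:=\{0,\eta,-\eta\}+24\mathbb Z.\tag{2.4}$$

At points of $\Sigma$, the function $g(t,\cdot)$ may have a corner or a jump.

**Lemma 2.2.** *For $z,z_0\in[0,T]\times\mathbb R$,*

$$|Y(z)-Y(z_0)-Y_x(z_0)(x-x_0)|\le C\big(|Y(z_0)|+|z-z_0|^2\big).\tag{2.5}$$

**Proof.** Since $Y$ and $Y_x$ are bounded, we may assume $R=|z-z_0|\le1$. We estimate the contribution of each term of (2.3) to the left side.

By (2.4), the distribution $g_x(t,\cdot)$ is a bounded function plus Dirac masses of bounded weights on $\Sigma$. For the heat kernel $\Gamma$, both

$$\int_0^T\|\Gamma_x(s,\cdot)\|_{L^1}\,ds\qquad\text{and}\qquad\sup_x\sum_{x'\in\Sigma}\int_0^T|\Gamma_x(s,x-x')|\,ds$$

are finite. Hence $\partial_x^2\mathcal Gg$ is bounded on $[0,T]\times\mathbb R$, and by the equation so is $\partial_t\mathcal Gg$. Thus $\mathcal Gg$ contributes $O(R^2)$.

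Since $Y$ is Lipschitz, we can write $f=f_1+f_2$ with $|f_1|\le C|Y(z_0)|$ and $|f_2|\le C\min\{1,|\cdot-z_0|\}$. The term $\mathcal Gf_1$ contributes $O(|Y(z_0)|)$.

Cut $f_2$ into its parts on $\Pi_{2R}$, on dyadic annuli of radii $R'$ between $2R$ and about $1$, and on the remaining region. By Lemma A(i) and (ii), these contribute $O(R^3)$, $O(R'^3(R/R')^2)$ and $O(R^2)$ respectively. The sum is $O(R^2)$. $\square$

The next lemma compares different cohorts. Its first part adapts the method of intersecting two sections used by Carbery, Christ and Wright [5]. For a planar set $\mathcal N$, write $\mathcal N_\sigma=\{t:(\sigma,t)\in\mathcal N\}$.

**Lemma 2.3.** *Let $0<\lambda\le h\le1$, $L\ge1$, $r>0$ and $0<c_0\le1$. Let $A\subset[0,a_\dagger]$ be an interval of length at most $h$. Let $\Phi$ on $[0,T]$ and $\rho$ on $A$ be Lipschitz, with*

$$|\rho(a)-\rho(a')|\ge c_0(\lambda/h)|a-a'|.$$

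*Suppose that a measurable set $\mathcal N\subset\Omega:=\{(\sigma,t):0<t<T,\ t-\sigma\in A\}$ satisfies*

$$|\Phi(t')-\Phi(t)-\rho(t-\sigma)(t'-t)|\le L\big(r^4+|t'-t|^2\big)\tag{2.6}$$

*whenever $t,t'\in\mathcal N_\sigma$ and $|t-t'|\le\lambda/L$. Put $\xi=Lr^2/\lambda$. Then*

$$|\mathcal N|\le Ch\,\xi^{2/3},\qquad\text{and}\qquad|\mathcal N|\le C\xi^{3/4}\ \text{ if }h=\lambda=1.$$

*The constant depends only on $c_0$, $T$ and the Lipschitz constants.*

**Proof.** We may assume that $\mathcal N$ is compact and $\xi\le1$. For $0<|s|\le1$ put $\tau=c_0\lambda|s|/(4L)$. Suppose that $t,t'\in\mathcal N_\sigma\cap\mathcal N_{\sigma+hs}$ and $|t-t'|\le\tau$. Comparing the two instances of (2.6) eliminates $\Phi$ and gives

$$4L\tau|t-t'|\le2L\big(r^4+\tau|t-t'|\big).$$

Hence $|t-t'|\le r^4/\tau$. Let $M_\sigma(s)$ be the total length of the intervals $[j\tau,(j+1)\tau)$ that meet $\mathcal N_\sigma$. Then

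$$|\mathcal N_\sigma\cap\mathcal N_{\sigma+hs}|\le r^4\tau^{-2}M_\sigma(s)\le C\xi^2s^{-2}M_\sigma(s).$$

For $|s|>1$ the intersection is empty.

Define $n(t)=h^{-1}|\{\sigma:t\in\mathcal N_\sigma\}|$. For $0<s_0\le1$, Fubini's theorem gives

$$h\int_0^Tn\,(n-2s_0)_+\,dt\le\int_{|s|>s_0}\int|\mathcal N_\sigma\cap\mathcal N_{\sigma+hs}|\,d\sigma\,ds .$$

Since $|\mathcal N|=h\int_0^T n\,dt$, the Cauchy–Schwarz inequality yields

$$|\mathcal N|\le Chs_0+Ch\,\xi\left(\int_{s_0<|s|\le1}\frac1{hs^2}\int M_\sigma(s)\,d\sigma\,ds\right)^{1/2}.\tag{2.7}$$

One always has $M_\sigma(s)\le h+2\tau\le3h$, and $\sigma$ ranges over an interval of length at most $T+1$. The choice $s_0=\xi^{2/3}$ gives the first estimate.

Now let $h=\lambda=1$. The left side of (2.6) is at most $C|t-t'|$. Therefore (2.6) holds for all $t,t'\in\mathcal N_\sigma$ once $L$ is replaced by $CL$. Fix $s$ with $\xi^2\le|s|\le1$, and let

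$$\mathcal N'=\{(\sigma,t)\in\Omega:\operatorname{dist}(t,\mathcal N_\sigma)\le\tau\}.$$

Moving $t$ and $t'$ by at most $\tau$ changes the left side of (2.6) by $O(\tau)$, and $L\tau^2\le\tau$. So $\mathcal N'$ satisfies (2.6) with $CL$ and $r^4+\tau/L$ in place of $L$ and $r^4$. By the first estimate,

$$\int M_\sigma(s)\,d\sigma\le|\mathcal N'|+C\tau\le C(\xi^2+|s|)^{1/3}\le C|s|^{1/3}.$$

For $s_0\ge\xi^2$, (2.7) now gives $|\mathcal N|\le C(s_0+\xi s_0^{-1/3})$. Take $s_0=\xi^{3/4}$. $\square$

## 3 Growth of the cost functional

In this section, we prove Theorems 1.1 and 1.2. We first reduce the estimate of $|E_\varepsilon|$ to counting intervals of biting times on which $Y$ is very flat. We then count these intervals with Lemma 2.3.

Let $0<\varepsilon<1/2$, so that $E_\varepsilon\subset\{a<a_1\}$. On a line of fixed $(\sigma,t)$, take two points $x,x'$ where $|Y|\le\varepsilon$ and $|Y_x|>\varepsilon^{1/4}$. If $|x-x'|\le c\varepsilon^{1/4}$, then (2.5) forces $|x-x'|\le C\varepsilon^{3/4}$. Therefore

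$$|E_\varepsilon\setminus E'|\le C\varepsilon^{1/2},\qquad E':=E_\varepsilon\cap\{|Y_x|\le\varepsilon^{1/4}\}.\tag{3.1}$$

Take a Whitney decomposition of $(0,24)\setminus\Sigma$ into closed intervals $J$. Each has a dyadic length $d\le1$ and lies at distance at least $d$ from $\Sigma$. There are at most $C$ intervals of each length.

Fix one such $J$; all constants below are independent of it. Let $r_0$ be the power of $2$ with

$$\varepsilon\le r_0^4/d^2<16\varepsilon,$$

and put $S(\sigma,t)=\{x\in J:(t-\sigma,t,x)\in E'\}$. This set is closed. In the three lemmas below we assume $r_0\le d$.

The first lemma is a pointwise Schauder estimate in the manner of Caffarelli [4] and Han [11].

**Lemma 3.1.** *Let $z_0=(t_0,x_0)\in(0,T)\times J$ and $r\ge r_0$, with $\operatorname{dist}(x_0,S(\sigma,t_0))\le r$. Put*

$$G(t,x)=\int_{t_0}^t\big[g(s,x_0)+g_x(s,x_0)(x-x_0)\big]\,ds.$$

*For each $R\ge r$ there is a caloric polynomial $P_R$ of degree at most $4$ such that*

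$$|Y-G-P_R|\le CR^4/d^2\quad\text{on }\Pi_R.$$

**Proof.** We have $\varepsilon\le r^2/d^2$ and $\varepsilon^{1/4}\le r/d^2$. Applying (2.5) at the point of $S(\sigma,t_0)$ nearest to $x_0$, we get

$$|f(z)|\le Cd^{-2}(r+|z-z_0|)^2.$$

By (2.4), treating $|x-x_0|<d$ and $|x-x_0|\ge d$ separately, we also get $|g-G_t|\le Cd^{-2}|x-x_0|^2$. Thus $\tilde f=f+g-G_t$ satisfies the same bound as $f$. Moreover, $Y-G-\mathcal G\tilde f$ is an affine function of $x$ alone.

Let $\tilde f_0$ be the part of $\tilde f$ on $\Pi_{2R}$. For $j\ge1$, let $\tilde f_j$ be its part on $\Pi_{2^{j+1}R}\setminus\Pi_{2^jR}$. By Lemma A(i),

$$|\mathcal G\tilde f_j|\le Cd^{-2}(2^jR)^4.$$

For $j\ge1$ this function is caloric inside $\Pi_{2^jR}$. By Lemma A(ii), it differs on $\Pi_R$ from its Taylor polynomial of degree $4$ by at most $Cd^{-2}R^42^{-j}$.

These errors are summable. The series $\sum_j\mathcal G\tilde f_j$ converges, because $\tilde f$ grows at most linearly in $x$ and vanishes outside $0<t<T$. Hence the Taylor polynomials sum to a caloric polynomial. Adding the affine function gives $P_R$. $\square$

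Now fix a dyadic $r_1\in[r_0,d]$, and set

$$\nu=\tfrac1{16},\qquad\ell=\min\{d,\ r_1^4/r_0^3\}\ge r_1,\qquad L_r=d^{-2}(\ell/r)^\nu.$$

For dyadic $r\in[r_0,r_1]$, let $N_r(\sigma,t)$ be the union of those dyadic subintervals of $J$ of length $r$ which meet $S(\sigma,t)$ and on which

$$|Y_\sigma(t,\cdot)|\le C_*L_rr^4.$$

The constant $C_*$ is fixed in the next proof. All sums over scales are dyadic.

**Lemma 3.2.** *One has*

$$|S(\sigma,t)|\le Cd\,(r_0/r_1)^{4/3}+C\sum_{r_0\le r\le r_1}(r_0/r)^{4/3}\,|N_r(\sigma,t)|.\tag{3.2}$$

**Proof.** Write $S=S(\sigma,t)$, which we may assume nonempty, and $Y=Y_\sigma(t,\cdot)$.

*Step 1: a smooth substitute for $Y$.* The construction follows the idea of Whitney's extension theorem [16]. Let $\varphi\in C_c^\infty(-1,1)$ have integral $1$ and vanishing moments of orders $1$ to $4$. Put $W_R=R^{-1}\varphi(\cdot/R)*Y$. Let $\chi_R$ equal $1$ within distance $R$ of $S$ and vanish beyond distance $3R$, with $|\chi_R^{(j)}|\le CR^{-j}$. Define

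$$Z_d=W_d,\qquad Z_R=\chi_R(W_R-W_{2R})\quad(r_0\le R<d),\qquad\widetilde Y=\sum_{r_0\le R\le d}Z_R.$$

By Lemma 3.1, $Y$ is within $CR^4/d^2$ of a quartic on the interval of radius $5R$ about any point of $S$. The convolutions reproduce quartics. So for $R<d$,

$$|Z_R^{(j)}|\le Cd^{-2}R^{4-j},\qquad0\le j\le5.\tag{3.3}$$

By (2.5) and $\varepsilon\le d^2$, this also holds on $J$ for $R=d$ and $3\le j\le5$.

Within distance $r$ of $S$, the sum telescopes to $\widetilde Y=W_r+\sum_{R<r}Z_R$. Hence

$$|\widetilde Y-Y|\le Cr^4/d^2\quad\text{within distance }r\text{ of }S,\qquad r_0\le r\le d.\tag{3.4}$$

In particular $|\widetilde Y|\le Cr_0^4/d^2$ on $S$.

*Step 2: control of the third derivative.* We discard some intervals so that every remaining dyadic interval $I\subset J$ of length $r\in[r_0,r_1]$ satisfies

$$\operatorname{osc}_I\widetilde Y'''\le CL_r\,r.\tag{3.5}$$

If $\ell=d$, nothing is discarded. Indeed, (3.3) bounds the oscillation by

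$$Cd^{-2}\sum_R\min\{R,r\}\le Cd^{-2}\,r\log(2d/r).$$

If $\ell<d$, cut $J$ into pieces of length $r_2=r_1^2/r_0\in[r_1,\ell]$. On each piece, (3.3) and the equality $r_2/r_0=\ell/r_2$ give

$$\operatorname{osc}\widetilde Y''''\le Cd^{-2}\log(2r_2/r_0)\le Cd^{-2}(\ell/r_2)^\nu.$$

Discard the pieces on which $|\widetilde Y''''|\ge d^{-2}$ throughout. On the others, $|\widetilde Y''''|\le Cd^{-2}(\ell/r_2)^\nu$, which implies (3.5). By Lemma B(ii), each discarded piece meets $S$ in measure at most $Cr_0$. The discarded part of $S$ thus has measure at most $Cd(r_0/r_1)^2$.

*Step 3: a stopping argument.* Call a remaining interval $I$ of length $r\in[r_0,r_1]$ *heavy* if $|S\cap I|\ge(r_0/r)^{4/3}r$. For a heavy interval, Lemma B(i) and (3.5) give

$$\sup_I|\widetilde Y|\le C(r/r_0)^4\,r_0^4/d^2+CL_rr^4\le CL_rr^4.$$

By (3.4), we can fix $C_*$ so that every heavy interval of length $r$ lies in $N_r(\sigma,t)$.

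Each remaining point of $S$ belongs to one of the following:

- a non-heavy interval of length $r_1$;
- a non-heavy half of a heavy interval;
- a heavy interval of length $r_0$.

Summing the measure of $S$ over these three families proves (3.2). $\square$

**Lemma 3.3.** *If $x\in N_r(\sigma,t)\cap N_r(\sigma,t')$ and $|t-t'|\le r_1^2$, then*

$$\left|\int_t^{t'}g_\sigma(s,x)\,ds\right|\le CL_r\big(r^4+|t-t'|^2\big).\tag{3.6}$$

**Proof.** Apply Lemma 3.1 at $z_0=(t,x)$. Since $G(t,\cdot)=0$, we have $|P_r(t,\cdot)|\le CL_rr^4$ on an interval of length $r$ containing $x$. Also $|P_{2R}-P_R|\le CR^4/d^2$ on $\Pi_R$. Telescoping and using Lemma A(iii), we find for dyadic $R\in[r,r_1]$ that

$$\sup_{\Pi_R}|P_R|\le CR^4\big(L_r+d^{-2}\log(R/r)\big)\le CL_rR^4.$$

Take the least dyadic $R\ge\max\{r,|t-t'|^{1/2}\}$ and evaluate at $(t',x)$. As $|Y(t',x)|\le C_*L_rr^4$, this gives $|G(t',x)|\le CL_rR^4$, which is (3.6). $\square$

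**Proof of Theorem 1.1.** By (J4), compactness and the bound on $B$, we can cover $[0,a_1]$ by finitely many intervals $A$ of length at most $1$ on which $\mu$ and $\beta$ are smooth. Each can be taken of one of the following types:

- (I) $\beta\|B\|_\infty\le\mu/2$, so that $g\le-c$;
- (II) $\beta\ge c$ and $|\rho'|\ge c$;
- (III) $\beta\ge c$ and $|\rho'(a)|\ge c|a-a_*|^{m-1}$, where $a_*$ is an endpoint of $A$.

Type (III) is needed only if $m\ge2$. Let $E'(A,J)$ be the part of $E'$ where $a\in A$ and $x\in J$. For fixed $x\in J$ and $r$, put

$$\mathcal N=\{(\sigma,t):0<t<T,\ t-\sigma\in A,\ x\in N_r(\sigma,t)\},\qquad\Phi(t)=\int_0^tB(s,x)\,ds.$$

For types (II) and (III), freezing $\beta$ and $\mu$ at the age $t-\sigma$ changes the integral in (3.6) by $O(|t-t'|^2)$. Dividing by $\beta$, we obtain (2.6) with $L=CL_r\ge d^{-2}$, for $|t-t'|\le r_1^2$.

*Types (I) and (II).* We claim that

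$$|E'(A,J)|\le Cd\,(\varepsilon/d^2)^{1/3}.\tag{3.7}$$

This is trivial if $r_0>d$. Otherwise take $r_1=d$. Then $\ell=d$ and $L_rr^2=(r/d)^{31/16}\le1$.

For type (II), Lemma 2.3 with $h=\lambda=1$ gives

$$|\mathcal N|\le C(L_rr^2)^{3/4}=C(r/d)^{93/64}.$$

For type (I), (3.6) shows that two points of $\mathcal N_\sigma$ within $c/L_r$ of each other are within $CL_rr^4$. So $|\mathcal N|\le C(L_rr^2)^2$, which is stronger.

Integrating (3.2) in $(\sigma,t)$ and using $93/64>4/3$, we get

$$|E'(A,J)|\le Cd\,(r_0/d)^{4/3}+Cd\sum_{r_0\le r\le d}(r_0/r)^{4/3}(r/d)^{93/64}\le Cd\,(r_0/d)^{4/3}.$$

This is (3.7).

*Type (III).* For dyadic $h\le1$, let $A_h=\{a\in A:h/2\le|a-a_*|\le h\}$ and $\lambda=h^m$. We claim that

$$|E'(A_h,J)|\le Chd\,\min\left\{1,\Big(\frac{\varepsilon}{h^{2m}d^2}\Big)^{7/24}\right\}.\tag{3.8}$$

Choose the dyadic $r_1\le d$ with $\lambda d^2\le r_1^2<4\lambda d^2$. Then $(r_0/r_1)^4$ is comparable to $\varepsilon/(h^{2m}d^2)$, so we may assume $r_0\le r_1$.

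Since $\lambda/L\le r_1^2$, Lemma 2.3 applies on $A_h$, with $\xi\le C(\ell/r)^\nu(r/r_1)^2$. It gives

$$|\mathcal N|\le Ch\,(\ell/r)^{1/24}(r/r_1)^{4/3}.$$

Insert this in (3.2) and use $\ell/r_0\le(r_1/r_0)^4$. The result is

$$|E'(A_h,J)|\le Chd\,(r_0/r_1)^{4/3}(\ell/r_0)^{1/24}\le Chd\,(r_0/r_1)^{7/6},$$

which proves (3.8). As $m\ge2$, we have $2m\cdot\frac7{24}>1$. Summing over $h$ therefore gives

$$|E'(A,J)|\le Cd\,(\varepsilon/d^2)^{1/(2m)}.\tag{3.9}$$

The right sides of (3.7) and (3.9) contain positive powers of $d$, so they can be summed over $J$. Together with (3.1), this proves the theorem for $\varepsilon<1/2$. The remaining case is trivial. $\square$

The passage from Theorem 1.1 to growth is the usual one; compare [6]. The identity (2.2) makes it global.

**Proof of Theorem 1.2.** Let $M=\|\varsigma_2-\varsigma_1\|_\infty$. The function $e^{-Mt}p^*$ is the state for the control $u^*-M$. By the comparison principle [12, Section 2], the state increases with the control. Hence $p^u\ge e^{-Mt}p^*$ for all $u\in U$.

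We have $(u-u^*)(1+q)p^u\ge0$ almost everywhere. Indeed, the same comparison shows that the set $\{p^u>0\}$ does not depend on $u\in U$. If the product were negative on a set of positive measure, replacing $u^*$ by $u$ on that set alone would lower $\Psi$, by (2.2). Therefore

$$\Psi(u)-\Psi(u^*)\ge e^{-MT}\int_Q|u-u^*|\,|1+q|\,p^*.$$

Splitting $Q$ into $E_\varepsilon$ and its complement, we find

$$\|u-u^*\|_*\le C\varepsilon^\kappa+e^{MT}\varepsilon^{-1}\big(\Psi(u)-\Psi(u^*)\big).$$

Optimizing in $\varepsilon$ gives (1.3), since $1+1/\kappa=\max\{4,2m+1\}$. The last assertion follows from (1.3) and $|E_0|=0$. $\square$

## 4 Sharpness of the exponents

In this section, we prove Theorem 1.3. We assume its hypotheses and write $\rho_0=\rho(a_0)\in(0,k_0)$. The first lemma reduces the proof to constructing a control with a large set $E_\varepsilon$.

**Lemma 4.1.** *Every bounded $u^*\le-1$ is optimal for some bounds $\varsigma_2=\varsigma_1+1\le0$. For $0<\varepsilon<1/2$, there is then $u_\varepsilon\in U$ with*

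$$c|E_\varepsilon|\le\|u_\varepsilon-u^*\|_*\le C|E_\varepsilon|,\qquad\Psi(u_\varepsilon)-\Psi(u^*)\le C\varepsilon|E_\varepsilon|.$$

**Proof.** Choose $\varsigma_1=u^*$ where $1+q>0$, and $\varsigma_2=u^*$ elsewhere. Then $u^*$ is optimal by (2.2). Let $u_\varepsilon$ equal the opposite bound on $E_\varepsilon$, and equal $u^*$ off it. The upper estimates follow from (2.2) and $p^u\le C$.

For the lower estimate, we show that $p^*\ge c$ for $a\le a_1$. On compact subsets of $[0,a_\dagger)$, the minimum of $p^*$ in $x$ decays at most exponentially along a cohort. Births at time $t$ are bounded below by the contribution of parents of age close to $a_0$. These parents were present initially or were born before $t-a_0/2$. Induction over time steps of length $a_0/2$ gives the claim. $\square$

We use the reversed time $s=T-t$. Along a cohort, whose age now decreases, $y=1+q$ satisfies

$$y_s-\delta y_{xx}+Vy=-g,\qquad y|_{s=0}=1,\qquad g=\beta B-\mu,\quad V=\mu-u^*.\tag{4.1}$$

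All ages used below lie in $[0,(a_0+a_\dagger)/2]$. Let $N_0$ be $1$ plus the supremum of $\mu$ on that interval. Call a potential $V$ *admissible* if it is bounded and $V\ge N_0$.

We shall prescribe admissible potentials on certain cohorts, starting from $s=0$, and set $u^*=-1$ elsewhere. Since (1.2) is solved in the direction of increasing $s$, later choices do not affect what has already been constructed.

Fix $\theta_1\in(\rho_0/k_0,1)$ and $\theta_->0$ with $2\theta_-\le\min\{\rho_0/k_1,\,1-\theta_1\}$.

**Lemma 4.2.** *For all small $s_*>0$, the following holds. Let $0<s_0<s_*$. Let $\theta(s,x)$ be measurable, and periodic and $C^2$ in $x$, with*

$$\theta_-\le\theta\le1-\theta_-,\qquad|\theta_x|+|\theta_{xx}|\le1.$$

*Then there is an admissible potential on the cohorts born after $T-s_*$ for which $B=\mathcal K[\theta(s,\cdot)]$ when $s_0\le s\le s_*$.*

**Proof.** On the cohort born at the reversed time $b\le s_*$, put

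$$y(s,x)=(1-\theta(b,x))^{s/\max\{b,s_0\}},\qquad0\le s\le b.$$

At time $b$ this gives $B=\mathcal K[1-y(b,\cdot)]\in[0,k_1]$, which has the required value if $b\ge s_0$. Define $V$ by (4.1). Since $y\ge\theta_-$ and $|y_{xx}|+|g|\le C$,

$$\theta_-/s_*-C\le V\le C/s_0+C.$$

Thus $V$ is admissible for small $s_*$. These cohorts form a closed subsystem of (1.2), so $y=1+q$ on them by uniqueness. $\square$

Fix such an $s_*<\min\{T,a_0/4\}$, small enough that for $|a-a_0|\le2s_*$ the rates are smooth and

$$\beta(a)\big(\theta_1k(x)-\rho(a)\big)\ge c_1>0\qquad\text{for all }x.\tag{4.2}$$

From now on we work with cohorts whose ages stay in this range. They are distinct from the cohorts of Lemma 4.2.

**Lemma 4.3.** *Let $y^0$ be a periodic $W^{2,\infty}$ profile at time $s'$.*

*(a) Let $y^1$ be another such profile. Suppose that neither has a zero and that $0<y^1/y^0\le1/2$. In any sufficiently short time, an admissible potential steers $y^0$ to $y^1$.*

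*(b) Let $J\subset(0,24)$ be a closed interval at whose ends $y^0\ne0$, and let $J'$ be a compact subset of its interior. Let $\tilde y$ solve the equation in (4.1) on $J$ with a bounded potential $\widetilde V\ge N_0+1$ and $\tilde y(s')=y^0$. Suppose that $\tilde y$ and $\tilde y_x$ are Lipschitz in $s$. Then, for a short time, there is a periodic solution with admissible potential which starts from $y^0$ and equals $\tilde y$ on $J'$.*

*The times are uniform over families for which these bounds, and the relevant lower bounds on $|y^0|$ and $|y^1|$, are uniform.*

**Proof.** (a) The function $y=y^0(y^1/y^0)^{(s-s')/\tau}$ has a bounded potential $V\ge\tau^{-1}\log2-C$.

(b) Let $\hat y$ be the periodic solution starting from $y^0$ with potential $N_0+1$. Take a cutoff $0\le\chi\le1$ supported in $J$ and equal to $1$ on $J'$. Let it vary only near the ends of $J$, where $y^0\neq0$. Then $y=\chi\tilde y+(1-\chi)\hat y$ satisfies

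$$y_s-\delta y_{xx}+g=-\chi\widetilde V\tilde y-(1-\chi)(N_0+1)\hat y-\delta\chi''(\tilde y-\hat y)-2\delta\chi'(\tilde y-\hat y)_x.$$

Where $\chi$ varies, $\tilde y$ and $\hat y$ have the same sign and stay away from zero for a short time. The last two terms tend uniformly to zero as $s\downarrow s'$. Hence the potential of $y$ is admissible for a short time. $\square$

**Proof of Theorem 1.3(i).** We make $y$ vanish to third order on a surface. Put $N=N_0+2$.

*Step 1: a local model.* The function $k$ is Lipschitz on the circle, nonconstant, and smooth off $\Sigma$. Choose $x_0\in(0,24)\setminus\Sigma$ with $k'(x_0)\ne0$, and set $\theta_2=\rho_0/k(x_0)$. For $a$ near $a_0$, the source

$$g_2(a,x)=\beta(a)\big(\theta_2k(x)-\rho(a)\big)$$

has a simple zero $x=\phi(a)$ near $x_0$, which depends smoothly on $a$. With $X=x-\phi(a)$, choose $P=\sum_{j=3}^5b_j(a)X^j$ so that

$$-P_a-\delta P_{xx}+NP+g_2=O(X^4).\tag{4.3}$$

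The coefficients of $X$, $X^2$ and $X^3$ determine $b_3$, $b_4$ and $b_5$ in turn. In particular $b_3=\partial_xg_2(a,\phi(a))/(6\delta)\ne0$.

*Step 2: reaching the model.* Apply Lemma 4.2 with $\theta=\theta_1$ for $s<s_1:=s_0+\tau$ and $\theta=\theta_2$ afterwards. The small numbers $\tau$ and $s_0$ are chosen below, in that order. Consider the cohorts whose age $\bar a$ at time $s_1$ lies in a small fixed interval about $a_0$, and write $\bar x=\phi(\bar a)$. All estimates are uniform in $\bar a$.

Take $V=N$ on $[s_0,s_1]$. If $y(s_0)=y^0$, then

$$y(s_1)=e^{\tau(\delta\Delta-N)}y^0-W,\qquad W=\int_{s_0}^{s_1}e^{(s_1-s)(\delta\Delta-N)}g(s)\,ds.$$

The source is bounded, and smooth near $x_0$. Hence $\partial_x^iW(\bar x)=O(\tau)$ for each $i$. Also $W(\bar x)=\tau g_0+o(\tau)$, where $g_0\ge c_1$ is the left side of (4.2) at $(\bar a,\bar x)$.

The derivatives of a Gaussian are linearly independent. So there are $\psi_0,\dots,\psi_5\in C_c^\infty(\mathbb R)$ for which $\big(\partial_x^i(e^{\delta\Delta}\psi_j)(0)\big)_{0\le i,j\le5}$ is the identity matrix. We seek $y^0$ in the form

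$$y^0(x)=\tau\Big[g_0+\sum_{j=0}^5\gamma_j\,\psi_j\big((x-\bar x)/\sqrt\tau\big)\Big],$$

extended periodically, and impose

$$\partial_x^iy(s_1,\bar x)=\partial_x^iP(\bar a,\bar x),\qquad0\le i\le5.\tag{4.4}$$

Multiply the $i$-th equation by $\tau^{i/2-1}$. The matrix of the resulting linear system for $(\gamma_j)$ tends to the identity as $\tau\to0$. Its right side tends to zero, because the terms in $g_0$ cancel and $\partial_x^iP(\bar a,\bar x)=0$ for $i\le2$. Thus $\gamma_j\to0$.

Fix $\tau<s_*/4$ so small that $\tau c_1/2\le y^0\le1/2$. These profiles do not depend on $s_0$. By Lemma 4.3(a), they can be reached from $y=1$ in a time $s_0<s_*/4$.

*Step 3: keeping the triple zero.* By (4.4), near $\bar x$ we have $y(s_1,x)=P(\bar a,x)+R(x-\bar x)$, with $R$ smooth and $R(X)=O(X^6)$. For $s\ge s_1$ put

$$\tilde y(s,x)=P(a,x)+R(x-\phi(a)),\qquad a=\bar a-(s-s_1).$$

By (4.3), $\tilde y_s-\delta\tilde y_{xx}+N\tilde y+g_2=O(X^4)$, while $|\tilde y|$ is comparable to $|X|^3$. So $\tilde y$ has potential $N+O(X)\ge N_0+1$ on a small interval about $\bar x$, and Lemma 4.3(b) applies.

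Consequently $|1+q|\le C|x-\phi(a)|^3$ for $x$ near $\phi(a)$ and for $(a,t)$ in a set of positive measure. This gives $|E_\varepsilon|\ge c\varepsilon^{1/3}$. By Lemma 4.1 and Theorem 1.1,

$$\Psi(u_\varepsilon)-\Psi(u^*)\le C\|u_\varepsilon-u^*\|_*^4,\qquad0<\|u_\varepsilon-u^*\|_*\to0.$$

Hence no exponent smaller than $4$ is possible. $\square$

**Proof of Theorem 1.3(ii).** We put fast pulses into $B$. During a pulse, $y$ moves away from zero, and the potential can then remove the drift caused by $\rho-\rho_0$. Between pulses, $y$ is very small.

*Step 1: preparation.* Since $\eta<12$, we have $k=k_1$ on $J_0=[\eta,24-\eta]$ and $k<k_1$ elsewhere. The function $\omega=\mathcal K[\sin^2(\pi\,\cdot/24)]$ is positive and $C^2$ on $[0,24]$. Put

$$C_1=\sup_{|a-a_0|\le2s_*}\frac{|\beta'|}{\beta}+\sup_{[0,24]}\frac{1+\delta|\omega''|}{\omega},\qquad N=N_0+1+C_1.$$

Let $\psi$ solve

$$\delta\psi''-N\psi=\rho_0(1-k/k_1),\qquad\psi(12)=\psi'(12)=0.$$

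Then $\psi=0$ on $J_0$ and $\psi>0$ on the rest of $[0,24]$.

We take $\theta=\theta_1$ until the last stage. By Lemma 4.3(a), steer $y$ from $1$ to a small positive constant in a time $s_0<s_*/4$. Then take $V=N_0$ for a time $s_*/4$. If the constant is small enough, (4.2) and the maximum principle give $y\le-c_2<0$ at the end of this stage. The resulting profiles are bounded in $W^{2,\infty}$, since the source is Lipschitz in $x$.

Choose a closed neighbourhood $J\subset(0,24)$ of $J_0$ so small that $\psi|_J$ has a nonnegative periodic $C^2$ extension $\hat\psi$ with $\|\beta\|_\infty\hat\psi\le c_2/4$.

*Step 2: the last stage.* Shift $s$ so that this stage is $0\le s\le\tau$. Here $\tau<s_*/4$ is small and $e^{N\tau}\le2$. For $b\in[\tau/2,\tau]$, consider the cohort with age $a=a_0+b-s$, for $0\le s\le b$. On it, the function

$$h(s)=\rho(a)-\rho_0\ge0$$

is comparable to $(b-s)^m$.

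Let $F\ge0$ be Lipschitz and supported in $[\tau/2,\tau]$, with $|F'|+NF\le\theta_-$. In Lemma 4.2 take

$$\theta=\rho_0/k_1+(F'+NF)\sin^2(\pi x/24),\qquad\text{so that}\quad B=\rho_0k/k_1+(F'+NF)\,\omega.$$

Define

$$v(s)=\max_{s\le s'\le b}\int_s^{s'}e^{N(r-s)}\big(h(r)-F(r)\big)\,dr\ \ge0.\tag{4.5}$$

Writing $\Lambda(s)=\int_0^se^{Nr}(h-F)\,dr$, we have $v(s)=e^{-Ns}\big(\max_{[s,b]}\Lambda-\Lambda(s)\big)$. Almost everywhere, the running maximum has derivative $0$, or has derivative $\Lambda'\le0$. Therefore

$$v'+Nv=-h+\widetilde F,\qquad0\le\widetilde F\le F.$$

On $J$ set $Z=F\omega+\psi+v\ge0$ and $\tilde y=-\beta(a)Z$. A direct computation gives

$$Z_s-\delta Z_{xx}+NZ=B-\rho(a)+\widetilde F-\delta F\omega''.$$

Since $F\omega\le Z$, it follows that

$$|\tilde y_s-\delta\tilde y_{xx}+N\tilde y+g|\le C_1|\tilde y|.$$

Thus $\tilde y$ solves the equation with a bounded potential which is at least $N_0+1$.

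The initial value of $\tilde y$ is the restriction to $J$ of $y^1=-\beta(a_0+b)(\hat\psi+v(0))$. The hypotheses of Lemma 4.3(b), with $J'=J_0$, hold uniformly in $\tau$, $b$ and $F$, because $\psi>0$ at the ends of $J$. Fix $\tau$ so small that this lemma applies throughout the stage and $\|\beta\|_\infty v(0)\le c_2/4$.

Then $|y^1|\le c_2/2$. Moreover $v(0)\ge\int_0^{\tau/2}h\ge c\tau^{m+1}$, so $y^1$ is uniformly negative. By Lemma 4.3(a), a stage of length less than $s_*/4$ joins the end of Step 1 to $y^1$. We have obtained an admissible potential for which

$$1+q=-\beta(a)\big(F(s)\omega(x)+v(s)\big),\qquad x\in J_0,\quad0\le s\le b.\tag{4.6}$$

*Step 3: choice of the pulses.* Let $F_0\ge0$ be smooth and $1$-periodic, zero on $[0,1/2]$, with mean $\bar F>0$ and small $C^1$ norm. Take disjoint intervals $I_n\subset[\tau/2,\tau]$. Choose periods $d_n>0$ such that $|I_n|/d_n$ is an even integer and $d_n^{1/m}\le|I_n|/2$. Set

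$$F(s)=d_nF_0\big((s-\inf I_n)/d_n\big)\ \text{ on }I_n,\qquad F=0\ \text{ elsewhere}.$$

Let $s$ lie in the first half of $I_n$, and let $0<b-s<c_3d_n^{1/m}$. For a small fixed $c_3\le1$, we have $2h\le\bar Fd_n$ on $[s,b]$. For $s'\in[s,b]$ we also have

$$\int_s^{s'}F\ge\bar Fd_n(s'-s-d_n).$$

By (4.5), it follows that $v(s)\le\bar Fd_n^2$.

The function $F$ vanishes for at least half of these $s$. By (4.6), with $\varepsilon_n=\|\beta\|_\infty\bar Fd_n^2$,

$$|E_{\varepsilon_n}|\ge c\,|I_n|\,\varepsilon_n^{1/(2m)}.$$

The constant does not depend on the periods. Choose $d_n$ so small that $c|I_n|\ge1/|\log\varepsilon_n|$. This proves the measure estimate.

Finally, for $1\le\gamma<2m+1$, Lemma 4.1 gives

$$\frac{\Psi(u_{\varepsilon_n})-\Psi(u^*)}{\|u_{\varepsilon_n}-u^*\|_*^\gamma}\le C\,\varepsilon_n^{1-(\gamma-1)/(2m)}\,|\log\varepsilon_n|^{\gamma-1}\longrightarrow0.$$

Since $\|u_{\varepsilon_n}-u^*\|_*\to0$, smaller exponents fail as well. $\square$

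## Appendix

We state here the classical facts used above.

**Lemma A (heat potentials).**

*(i) If $f$ is bounded and vanishes outside $0<t<T$, then $\mathcal Gf$ is bounded, $C^1$ in $x$, and Lipschitz for the distance $|z-z'|$, with bounds $C\|f\|_\infty$. If $f$ is supported in $\Pi_R$, then*

$$|\mathcal Gf|+R\,|\partial_x\mathcal Gf|\le CR^2\|f\|_\infty.$$

*(ii) Let $V$ be caloric with $|V|\le M$ inside $\Pi_R$. Its Taylor polynomial of degree $n$ at $z_0$ is caloric, and differs from $V$ on $\Pi_{R/2}$ by at most $C_nM(|z-z_0|/R)^{n+1}$.*

*(iii) Let $P$ be a caloric polynomial of degree at most $4$, and let $I\ni x_0$ be an interval of length $r\le R$. Then*

$$\sup_{\Pi_R}|P|\le C(R/r)^4\sup_I|P(t_0,\cdot)|.$$

Part (i) follows from the Gaussian formula, and (ii) from the interior derivative estimates for the heat equation. Part (iii) follows by scaling and equivalence of norms, since a caloric polynomial is determined by its values at one time.

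**Lemma B (interpolation; compare [5]).** *Let $f$ be smooth on a compact interval $I$. Suppose that $|f|\le\varepsilon$ on a closed set $S\subset I$ of positive measure.*

*(i) One has $\sup_I|f|\le C(|I|/|S|)^3\varepsilon+|I|^3\operatorname{osc}_If'''$.*

*(ii) If $|f''''|\ge M>0$ on $I$, then $|S|\le C(\varepsilon/M)^{1/4}$.*

**Proof.** Choose five points of $S$ at mutual distances at least $|S|/5$. Their fourth divided difference is at most $C\varepsilon|S|^{-4}$ in modulus, and it equals a value of $f''''/24$. This gives (ii).

The cubic $P$ which interpolates $f$ at four of these points is bounded on $I$ by $C(|I|/|S|)^3\varepsilon$. By Rolle's theorem, $f-P$ and each of its first three derivatives vanish somewhere in $I$. Hence $|f-P|\le|I|^3\operatorname{osc}_If'''$, which gives (i). $\square$

## References

[1] S. Aniţa, *Analysis and Control of Age-Dependent Population Dynamics*, Kluwer, 2000.

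[2] S. Aniţa, M. Iannelli, M.-Y. Kim, E.-J. Park, Optimal harvesting for periodic age-dependent population dynamics, *SIAM J. Appl. Math.* 58 (1998).

[3] M. Brokate, Pontryagin's principle for control problems in age-dependent population dynamics, *J. Math. Biol.* 23 (1985).

[4] L. Caffarelli, Interior a priori estimates for solutions of fully non-linear equations, *Ann. of Math.* 130 (1989).

[5] A. Carbery, M. Christ, J. Wright, Multidimensional van der Corput and sublevel set estimates, *J. Amer. Math. Soc.* 12 (1999).

[6] E. Casas, D. Wachsmuth, G. Wachsmuth, Second-order analysis and numerical approximation for bang-bang bilinear control problems, arXiv:1707.06880.

[7] Y. Chen, O. Silier, R. Zhang, Cartesian grids and planar sublevel sets for mixed derivatives, arXiv:2612.39624.

[8] K. Deckelnick, M. Hinze, A note on the approximation of elliptic control problems with bang-bang controls, *Comput. Optim. Appl.* 51 (2012).

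[9] J. Green, On a new type of inequality related to the uniform sublevel set problem, arXiv:2005.09407.

[10] M. E. Gurtin, L. F. Murphy, On the optimal harvesting of age-structured populations: some simple models, *Math. Biosci.* 55 (1981).

[11] Q. Han, On the Schauder estimates of solutions to parabolic equations, *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 27 (1998).

[12] L. L. Li, C. P. Ferreira, B. Ainseba, Optimal control of an age-structured problem modelling mosquito plasticity, arXiv:1804.09436.

[13] I. Mazari, The bang-bang property in some parabolic bilinear optimal control problems via two-scale asymptotic expansions, arXiv:2111.04796.

[14] S. Steinerberger, On sublevel set estimates and the Laplacian, arXiv:1905.13176.

[15] G. Wachsmuth, D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional, *ESAIM Control Optim. Calc. Var.* 17 (2011).

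[16] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, *Trans. Amer. Math. Soc.* 36 (1934).

[17] Q. Xie, Z.-R. He, X. Wang, Optimal harvesting in diffusive population models with size random growth and distributed recruitment, *Electron. J. Differential Equations* 2016, No. 214.

[18] J. Yu, L. S. Wang, Y. Liang, Bilinear control of age–space structured populations, arXiv:2607.01347.
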